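# SHARP NULL APPROXIMATION FOR TWO-SAMPLE TESTING WITH MANY WITNESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Max-Cov two-sample test evaluates $m$ learned witness functions on $N$ held-out observations, whitens their mean differences by the sample covariance matrix, and takes the largest absolute coordinate. Its Gaussian calibration has been justified for fixed $m$ under fourth moments. We determine the order of the calibration error when $m$ grows. For equal held-out sample sizes and standardized directional third moments at most $K$, the Kolmogorov error is at most an absolute constant times
$$K\log^{3/2}(2m)/\sqrt N+m\log(2m)/N,$$
provided $mK^2\le c_0N$. The covariance may be any positive definite matrix. We prove that both terms are sharp and that the side condition is necessary up to a constant. For unequal held-out sizes we prove validity when $m=o(\sqrt{N/\log N})$, and show that the Type-I error can tend to one when $m\gg\sqrt{N\log N}$.

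## 1 INTRODUCTION

A two-sample test decides whether two data sets share a distribution. No single test is sensitive to every kind of departure, so it is attractive to learn many discriminating functions, called witnesses, and assess them jointly on held-out data. Hu & Lin (2026) do this with a whitened maximum of neural Wasserstein witnesses. Anonymous (2027) extends the construction to general witnesses under the name Max-Cov.

Theorem 1 of Anonymous (2027) bounds the calibration error by $c\sqrt{L_n/n}$, where $L_n$ bounds standardized fourth moments. The constant depends in an unspecified way on the number $m$ of witnesses and on the smallest eigenvalue of their correlation matrix. These dependences matter, because a rich library of witnesses is both large and nearly collinear.

Recent Gaussian approximation theory does not resolve the issue. The third-moment Wasserstein bound of Cai & Fang (2026) covers sums normalized by a full sample matrix, but it is of order at least $m^{3/2}/\sqrt N$. Approximation over all convex sets can fail at $m\asymp\sqrt N$ even with known covariance (Zhilova, 2026). The sharp results for rectangles concern linear sums (Chernozhukov et al., 2026) or coordinatewise normalization (Su & Zhao, 2026).

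We avoid replacing the sample covariance by its population value. With equal held-out sizes, Max-Cov is a rank-one modification of a linear permutation statistic whose conditional covariance is exactly the identity. Third moments suffice to make the coefficients of that statistic small on average, and we prove a central limit theorem that needs only this average.

The contributions are the following.

- **A third-moment bound with an absolute constant.** It involves no condition number and allows $m=o(N/\log N)$.
- **Matching lower bounds.** The dependence on $m$, $N$ and $K$ is optimal, including the logarithms.
- **A correction for proportional dimension.** Whitening by the total covariance removes the term $m\log(2m)/N$.
- **The cost of unequal sizes.** We give a bound that contains Theorem 1 of Anonymous (2027), and show that the admissible $m$ drops to $\sqrt N$, up to logarithms.

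## 2 PRELIMINARIES

Independent samples from $P$ and $Q$, of sizes $n_x$ and $n_y$, are split into fitting and testing parts. The fitting part $\mathcal D_{\rm fit}$ produces witnesses $\hat f=(\hat f_1,\dots,\hat f_m)^\top$. The testing parts have sizes $\bar n_x,\bar n_y$. Put $n=n_x+n_y$ and $N=\bar n_x+\bar n_y$. We work under $H_0:P=Q$.

**Max-Cov.** Let $\hat S_n$ be the difference of the testing means of $\hat f$. Let $\hat C_X,\hat C_Y$ be its group sample covariances, with divisors $\bar n_x,\bar n_y$. Define
$$S=\sqrt{\frac{\bar n_x\bar n_y}N}\,\hat S_n,\qquad \hat\Sigma=\frac{\bar n_y\hat C_X+\bar n_x\hat C_Y}N,\qquad V=\hat\Sigma^{-1/2}S,\qquad T_n=\|V\|_\infty .$$
Square roots are symmetric, and singular matrices are pseudo-inverted. The test rejects when $T_n$ exceeds the $1-\alpha$ quantile $q_{1-\alpha}$ of $G=\|Z\|_\infty$, where $Z\sim\mathcal N(0,I_m)$. Write
$$d(T)=\sup_t|\mathbb P(T\le t)-\mathbb P(G\le t)|,\qquad \ell=\log(2m).$$

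**Tools.** Below, $|\cdot|$ is the Euclidean norm, and $c,C>0$ are absolute constants unless stated otherwise. Besides the standard inequalities in Boucheron et al. (2013), we use three results.

- **(F1)** (Nazarov, 2003.) For all $x\in\mathbb R^m$, $t\in\mathbb R$ and $y>0$, $\ \mathbb P(|\|Z+x\|_\infty-t|\le y)\le C\sqrt\ell\,y$.
- **(F2)** (Esseen, 1966.) Let $\mu$ be a finite measure on $\mathbb R^k$, and let $Q$ be a box with sides at least $b_1,\dots,b_k$. For each $c>0$, $\ \mu(Q)\le C_{k,c}\operatorname{vol}(Q)\int_{\{|v_j|\le c/b_j\ \forall j\}}|\hat\mu(v)|\,dv$.
- **(F3)** (Zhilova, 2026, Theorem 1.1.) Let $\xi_i\in\mathbb R^m$ be independent and centered, with total covariance $I_m$. For convex Borel $A$, $\ |\mathbb P(\sum_i\xi_i\in A)-\mathbb P(Z\in A)|\le17(\sum_i\mathbb E|\xi_i|^4)^{1/2}$.

Only Theorem 3(a) uses (F3).

## 3 METHODOLOGY

### 3.1 A PERMUTATION PERSPECTIVE

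Let $\zeta_1,\dots,\zeta_N$ be the pooled testing values of $\hat f$, centered at their mean given $\mathcal D_{\rm fit}$. Suppose $\bar n_x=\bar n_y$, and let $\epsilon_i=\pm1$ be the group labels. With $B=\sum_i(\zeta_i-\bar\zeta)(\zeta_i-\bar\zeta)^\top$,
$$S=N^{-1/2}\sum_i\epsilon_i\zeta_i,\qquad N\hat\Sigma=B-SS^\top. \tag{1}$$
Put $U=\sqrt NB^{-1/2}S$ and $h_i=B^{-1/2}(\zeta_i-\bar\zeta)$. If $B\succ0$, then
$$U=\sum_i\epsilon_ih_i,\qquad \sum_ih_i=0,\qquad \sum_ih_ih_i^\top=I_m. \tag{2}$$
By exchangeability, we may take $\epsilon$ independent of the $\zeta_i$ and uniform over sign vectors with sum zero. We call such signs *balanced*.

**Remark 1.** *Equal testing sizes can be arranged for any data set. Hold out $\lfloor\min(n_x,n_y)/2\rfloor$ observations from each sample and fit on the rest.*

### 3.2 A TOTAL-COVARIANCE TEST

Identity (2) suggests the variant $T_n^\circ=\|U\|_\infty$, with the same critical value. When $\hat\Sigma\succ0$, (1) gives $|V|^2=|U|^2/(1-|U|^2/N)$, also under alternatives. So for fixed $m$, $T_n^\circ$ diverges whenever $T_n$ does, and the consistency theorem of Anonymous (2027) carries over.

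## 4 THEORETICAL RESULTS

Let $\mathbb E_\star$ denote expectation given $\mathcal D_{\rm fit}$. Put $\Sigma=\mathbb E_\star\zeta_1\zeta_1^\top$ and $q_i=\Sigma^{-1/2}\zeta_i$. The bounds $K,L\ge1$ below are deterministic and may grow with $N$.

**Assumption 1.** *The testing sizes are equal. Almost surely, $\Sigma\succ0$ and $\sup_{|u|=1}\mathbb E_\star|u^\top q_1|^3\le K$.*

**Assumption 2.** *For a fixed $a>0$, $\bar n_x/N\in[a,1-a]$. Almost surely, $\Sigma\succ0$ and $\sup_{|u|=1}\mathbb E_\star|u^\top q_1|^4\le L$.*

**Theorem 1 (Null distribution).** *There are absolute constants $c_0,C>0$ such that, under $H_0$, Assumption 1 and $mK^2\le c_0N$,*
$$d(T_n)\le C\left(\frac{K\ell^{3/2}}{\sqrt N}+\frac{m\ell}N\right),\qquad d(T_n^\circ)\le C\,\frac{K\ell^{3/2}}{\sqrt N}.$$

For bounded $K$, Max-Cov is therefore valid when $m=o(N/\log N)$. The variant $T_n^\circ$ keeps a nearly parametric rate even when $m$ is a small fixed fraction of $N$, where the sample covariance is inconsistent.

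Let $\mathcal E(m,N,K)$ be the supremum of $d(T_n)$ over the laws of $\zeta_1$ allowed by Assumption 1.

**Theorem 2 (Optimality).** *There are absolute constants $K_0,C_0$ such that the following hold for $K\ge K_0$.*

*(a) If $mK^2\le c_0N$, then, with absolute constants,*
$$\mathcal E(m,N,K)\asymp\min\left\{1,\ \frac{K\ell^{3/2}}{\sqrt N}+\frac{m\ell}N\right\}.$$

*(b) If $mK^2\ge C_0N$, then $\mathcal E(m,N,K)\ge1/4$.*

*(c) For fixed $K$ and $N\to\infty$, $\mathcal E(m,N,K)\to0$ if and only if $m=o(N/\log N)$.*

Unequal testing sizes change the answer.

**Theorem 3 (Arbitrary testing sizes).**

*(a) Under $H_0$ and Assumption 2, $\ d(T_n)\le C_a\,m\sqrt{L\ell/N}$, where $C_a$ depends only on $a$.*

*(b) Suppose $\bar n_x/N\to\rho\in(0,1)\setminus\{1/2\}$, $m=o(N)$ and $m/\sqrt{N\log N}\to\infty$. There are uniformly sub-Gaussian null laws with $\Sigma=I_m$ for which $\mathbb P(T_n>q_{1-\alpha})\to1$ for every $\alpha\in(0,1)$.*

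The assumptions of Anonymous (2027) give $N\asymp n$ and, by equation (18) there, allow $L=m^2L_n/\kappa^2$, where $\kappa$ is the correlation eigenvalue bound. Hence part (a) contains Theorem 1 of that paper. Part (b) shows that the extension to growing $m$ anticipated there must stop near $\sqrt N$ for a fixed unequal ratio of testing sizes.

## 5 NUMERICAL ILLUSTRATION

For standard Gaussian witnesses, equal testing sizes and $m\le N-2$, Appendix C gives
$$T_n\overset d=G\sqrt{N/\chi^2_{N-m-1}}, \tag{3}$$
with independent factors. The simulations of Anonymous (2027) use $m=12$ and $N=250$. At nominal level $0.05$, (3) then gives a size of about $0.067$, which is also the value reported in Table 2 there. That table has Monte Carlo error near $0.014$, so the agreement is only suggestive. We report no new simulations.

## 6 CONCLUSION

With equal testing sizes, we have determined the worst-case calibration error of Max-Cov up to absolute constants, for $K\ge K_0$ and outside the window $c_0N<mK^2<C_0N$. For unequal sizes, a factor $\log N$ remains between the ranges of validity and failure. When many witnesses are aggregated, the results favor equal held-out sizes and total-covariance whitening.

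## REFERENCES

Anonymous. Adaptive two-sample testing via dependence-aware witness aggregation. Submitted to ICLR, 2027.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. T. Cai, W. Liu, and Y. Xia. Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. B*, 76, 2014.

Z.-J. Cai and X. Fang. Third-moment $p$-Wasserstein bounds for self-normalized central limit theorems. arXiv:2612.12753, 2026.

L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13, 2007.

V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

B. Efron. Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.*, 64, 1969.

P. Erdős and A. Rényi. On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 4, 1959.

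C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5, 1966.

X. Fang and Y. Koike. New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. *Ann. Appl. Probab.*, 32, 2022.

X. Hu and Z. Lin. Neural Wasserstein two-sample tests. arXiv:2601.21732, 2026.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

S.-H. Liu, Q.-M. Shao, H. Shi, and J.-Y. Xu. Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074, 2026.

F. Móricz. Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete*, 35, 1976.

F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

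Z.-Y. Su and Y.-K. Zhao. Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060, 2026.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

M. Zhilova. Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106, 2026.

## A ADDITIONAL RELATED WORK

**Studentized statistics.** Liu et al. (2026) treat Hotelling's statistic in fixed dimension. Cai et al. (2014) study a precision-adjusted maximum in high dimension, using sparsity to estimate the precision matrix. Theorem 1 needs no such structure.

**Origins of the techniques.** Conditioning a Studentized sum to obtain a sum of signs follows Efron (1969). Writing balanced signs as conditioned independent signs follows Erdős & Rényi (1959). The cancellation of third-order terms by the symmetry of an exchangeable pair comes from Fang & Koike (2022). Lemmas B.1 and B.2 are versions of known results (Koltchinskii & Mendelson, 2015; Móricz, 1976), proved here for completeness. The effect of one large observation, used in Appendix C, is also central in Su & Zhao (2026). Appendix D follows the randomized concentration strategy of Chen & Shao (2007), as Anonymous (2027) does. Cai & Fang (2026, Lemma 3.4) also use resampling to save a factor $\sqrt m$ in a whitening error.

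## B PROOF OF THEOREM 1

**Notation.** All proofs are conditional on $\mathcal D_{\rm fit}$, and averaging gives the unconditional bounds. For $A\succ0$, define
$$M_A(v,y)=\max_I|v^\top\mathbb 1_I(A)y|,$$
where $\mathbb 1_I(A)$ is the spectral projection for an interval $I$. Integrating over level sets shows that
$$|v^\top\psi(A)y|\le b\,M_A(v,y)\quad\text{for monotone }\psi:(0,\infty)\to[0,b]. \tag{4}$$
Balanced signs can be generated by drawing a uniform perfect matching and orienting its pairs independently. Hence
$$\mathbb Ee^{a^\top\epsilon}\le e^{|a|^2},\qquad a\in\mathbb R^N. \tag{5}$$

**Outline.** Lemma B.4 bounds the conditional error of $T_n^\circ$ by $C\ell^{3/2}\beta$, where $\beta=m^{-1}\sum_{i,j}|h_{ij}|^3$. Lemmas B.1–B.3 control $\beta$ and the difference $V-U$.

*Proof of Theorem 1. Bound on $\beta$.* Let $B_i$ be the centered scatter matrix with $\zeta_i$ omitted. A centered scatter matrix dominates $\frac12\sum(\zeta_k-\zeta_l)(\zeta_k-\zeta_l)^\top$, summed over any disjoint pairs of its observations. Take two disjoint families of $\lfloor N/4\rfloor$ disjoint pairs. Apply Lemma B.1 to the vectors $(q_k-q_l)/\sqrt2$ in each family. Every index misses one family, so
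$$\Omega=\{B_i\succeq cN\Sigma\text{ for all }i\}\quad\text{satisfies}\quad\mathbb P(\Omega^c)\le2e^{-cN/K^2}\le CK/\sqrt N.$$

Let $\bar\zeta_{(i)},\bar q_{(i)}$ be the means without index $i$, and put $x=\sqrt{1-1/N}\,(\zeta_i-\bar\zeta_{(i)})$. Then $B=B_i+xx^\top$ and $h_i=\sqrt{1-1/N}\,B^{-1/2}x$. Condition on the observations other than $\zeta_i$, and suppose $B_i\succeq cN\Sigma$. With $y=B_i^{-1/2}x$, Lemma B.3 gives $|h_{ij}|\le2M_{B_i}(e_j,y)$. Also,
$$\|v^\top y\|_{L^3}\le CN^{-1/2}\big(K^{1/3}+|\bar q_{(i)}|\big)|v|.$$
Rosenthal's inequality gives $\mathbb E|\bar q_{(i)}|^3\le CK(m/N)^{3/2}\le CK$. Lemma B.2 now yields $\mathbb E|h_{ij}|^3\mathbb 1_\Omega\le CKN^{-3/2}$. Thus $\mathbb E\beta\mathbb 1_\Omega\le CK/\sqrt N$, and Lemma B.4 proves the bound on $d(T_n^\circ)$.

*Comparison of $V$ and $U$.* Condition on the $\zeta_i$, with $B\succ0$. By (5), $\|v^\top U\|_{L^p}\le C\sqrt p\,|v|$. Apply Lemma B.2 with $p=3\log N$, and apply (5) on a net of the unit sphere. With probability at least $1-2/N$,
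$$\max_jM_B(e_j,U)\le C\sqrt{\log N},\qquad |U|^2\le C(m+\log N)\le N/2.$$
On this event, (1) and Lemma B.3 with $A=B$ and $x=S$ give
$$\|V-U\|_\infty\le C(m+\log N)\sqrt{\log N}/N.$$
Apply (F1), considering $m\le N^{1/4}$ and $m>N^{1/4}$ separately. We obtain
$$|d(T_n)-d(T_n^\circ)|\le\mathbb P(B\not\succ0)+C\big(m\ell/N+N^{-1/2}\big). \tag{6}$$
Since $B\succ0$ on $\Omega$, the theorem follows. □

### B.1 TECHNICAL LEMMAS

**Lemma B.1.** *Let $q_1,\dots,q_k$ be i.i.d., with $\mathbb Eq_1q_1^\top=I_m$ and directional third absolute moments at most $K$. If $mK^2\le ck$, then $\sum_iq_iq_i^\top\succeq kI_m/4$ with probability at least $1-e^{-ck/K^2}$.*

*Proof.* Let $\omega(x)=\min(x^2,4K^2)$. Since $x^2-\omega(x)\le|x|^3/(2K)$, we have $\mathbb E\omega(u^\top q_1)\ge1/2$ for unit $u$. By symmetrization and contraction,
$$X=\sup_{|u|=1}\sum_i\{\mathbb E\omega(u^\top q_i)-\omega(u^\top q_i)\}$$
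has mean at most $8K\sqrt{km}\le k/8$. The summands have absolute value and variance at most $4K^2$. Bousquet's inequality gives $\mathbb P(X>k/4)\le e^{-ck/K^2}$. □

**Lemma B.2.** *Let $A\succ0$ be deterministic and $p\ge3$. If $\|u^\top y\|_{L^p}\le b|u|$ for all $u$, then $\|M_A(v,y)\|_{L^p}\le Cb|v|$.*

*Proof.* Take $|v|=1$ and order the eigenvectors of $A$ by eigenvalue. For $0\le k\le m$, let $v_k$ be the projection of $v$ on the first $k$ of them. Then $M_A(v,y)\le2\max_k|v_k^\top y|$.

Let $v_{k,r}$ be the first $v_{k'}$ with $\lfloor2^r|v_{k'}|^2\rfloor=\lfloor2^r|v_k|^2\rfloor$. Then $v_{k,0}\in\{0,v\}$, and $v_{k,r}=v_k$ for large $r$. As $k$ varies, $v_{k,r}-v_{k,r-1}$ takes at most $2^r+1$ values, each of squared norm at most $2^{1-r}$. Therefore
$$\big\|\max_k|v_k^\top y|\big\|_{L^p}\le b+b\sum_{r\ge1}(2^r+1)^{1/3}2^{(1-r)/2}\le Cb.\qquad□$$

**Lemma B.3.** *Let $A\succ0$, $y=A^{-1/2}x$ and $A_\pm=A\pm xx^\top$, with $|y|<1$ in the minus case. For all $v,z$,*
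$$|v^\top(A_\pm^{-1/2}x-y)|\le\frac{|y|^2}{1\pm|y|^2}M_A(v,y),\qquad |(A_+^{-1/2}-A^{-1/2})z|\le|y|\,M_A(A^{-1/2}z,y).$$

*Proof.* Insert the Sherman–Morrison formula into $A_\pm^{-1/2}=\pi^{-1}\int_0^\infty(A_\pm+\lambda I)^{-1}\lambda^{-1/2}d\lambda$. On the eigenspace of $A$ with eigenvalue $a$, substitute $\lambda=ar$. This gives $(A_\pm^{-1/2}-A^{-1/2})z=\mp\psi_z(A)y$, where
$$\psi_z(a)=\int_0^\infty\frac{x^\top(A+arI)^{-1}z}{1\pm x^\top(A+arI)^{-1}x}\,\frac{dr}{\pi(1+r)\sqrt r}.$$
The integrating measure has mass one. The function $\psi_x$ is nonincreasing, with values in $[0,|y|^2/(1\pm|y|^2)]$, so (4) proves the first bound. By (4) again, $|x^\top(A+\lambda I)^{-1}z|\le M_A(A^{-1/2}z,y)$ for all $\lambda>0$. This bounds $|\psi_z|$ in the plus case and proves the second bound. □

### B.2 GAUSSIAN APPROXIMATION FOR BALANCED SIGNS

**Lemma B.4.** *Let $\epsilon$ be balanced, let deterministic vectors $h_i$ and $U$ satisfy (2), and put $\beta=m^{-1}\sum_{i,j}|h_{ij}|^3$. Then $d(\|U\|_\infty)\le C\ell^{3/2}\beta$.*

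We first reduce the problem and prove a local estimate. Note that $m<N$ and $N^{-1/2}\le\beta\le1$. We may assume that $\delta=\ell^{3/2}\beta$ is below a small absolute constant. For $t\ge0$, put
$$\tau=1+t,\qquad p=\mathbb P(|Z_1|>t)\asymp e^{-t^2/2}/\tau,\qquad\lambda=mp,\qquad\Lambda=1+\lambda.$$
If $\lambda\ge\log(1/\delta)$, then $\mathbb P(G\le t)\le\delta$. If $t^2\ge2\log(2m/\delta)$, then $\mathbb P(G>t)\le\delta$. By monotonicity it suffices to treat the closed range of $t$ between these cases. In that range,
$$\tau^3\beta\le\sqrt\delta,\qquad\delta^{1/12}\le C\Lambda^{-4},\qquad\tau^3\beta\,\lambda/\Lambda\le C\delta. \tag{7}$$

Set $b_j=\beta+\sum_i|h_{ij}|^3\le2$ and $b_J=\max_{j\in J}b_j$. The $b_j$ average to $2\beta$, so $\mathcal K=\{k:b_k\le4\beta\}$ has at least $m/2$ elements. For $s\in[0,1]$ and $Z$ independent of $\epsilon$, define
$$W=\sqrt{1-s}\,U+\sqrt s\,Z,\qquad\mathcal A_J=\{|W_k|\le t+2/\tau\text{ for all }k\in\mathcal K\setminus J\}.$$

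**Lemma B.5.** *Assume (7). Let $1\le|J|\le4$ and $\nu_j\in\{0,1,2,3\}$. Let $Q_j$ be an interval of length $|Q_j|\ge b_j$ at distance $r_j$ from zero. Then*
$$\mathbb E\Big[\mathbb 1_{\mathcal A_J}\prod_{j\in J}(1+|Z_j|)^{\nu_j}\mathbb 1\{W_j\in Q_j\}\Big]\le\frac{C(1+\tau b_J^{1/3})}{\Lambda^4}\prod_{j\in J}(1+\sqrt s\,\tau)^{\nu_j}\,\tau p\,|Q_j|\,e^{-\tau(r_j-t)}.$$

*Proof. Tilting.* Put $u_j=0$ if $r_j=0$. Otherwise put $u_j=\pm\tau$, with the sign of $Q_j$. Then
$$\mathbb 1\{W_j\in Q_j\}\le C\tau p\,e^{-\tau(r_j-t)}e^{u_jW_j-u_j^2/2},\qquad(1+|Z_j|)^{\nu_j}\le C(1+\sqrt s\,\tau)^{\nu_j}\sum_{\pm}e^{\pm(Z_j-\sqrt su_j)}.$$
For $\sigma\in\{\pm1\}^J$, let $Y=\exp\{u^\top W_J-|u|^2/2+\sigma^\top(Z_J-\sqrt su)\}$. With $Q=\prod_jQ_j$, it suffices to show
$$\mathbb E[Y\mathbb 1_{\mathcal A_J}\mathbb 1\{W_J\in Q\}]\le C\Lambda^{-4}(1+\tau b_J^{1/3})\operatorname{vol}(Q). \tag{8}$$

*A polynomial majorant.* Fix a nonzero smooth $\omega:\mathbb R\to[0,1]$ supported in $(2,3)$. Put $\chi(x)=\omega(\tau(x-t))$, so that $\mathbb E\chi(Z_1)\asymp p$. If $\lambda\le16$, set $R=1$. Otherwise $\mathcal K'=\mathcal K\setminus J$ has at least $m/4$ elements, and we set
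$$R(x)=\Big(1-\frac{\sum_{k\in\mathcal K'}\chi(x_k)}{|\mathcal K'|\,\mathbb E\chi(Z_1)}\Big)^{16}.$$
In both cases $\mathbb 1_{\mathcal A_J}\le R(W)$, and Rosenthal's inequality gives $\mathbb ER(Z)\le C\Lambda^{-8}$.

Expand $R=\sum_\alpha c_\alpha\prod_{k\in H}\chi(x_k)^{\alpha_k}$, where $H=\operatorname{supp}\alpha$ is disjoint from $J$ and $|H|\le16$. The terms of degree $r$ with $|H|=r'$ contribute at most $C\lambda^{r'-r}$ to $\sum_\alpha|c_\alpha|p^{|H|}$. Hence that sum is at most $C$.

Fourier inversion of $e^{-\tau x}\chi(x)^r$ gives, for $1\le r\le16$,
$$\chi(x)^r=p\int e^{(\tau+\mathrm iv)x-\tau^2/2}\gamma_r(v)\,dv,\qquad|\gamma_r(v)|\le C(1+|v|/\tau)^{-20}. \tag{9}$$
Let $\mathcal V'=\{v'\in\mathbb R^H:\|v'\|_\infty\le c/\beta\}$. Since $\tau\le\beta^{-1/3}$,
$$\int_{v'\notin\mathcal V'}\prod_{k\in H}|\gamma_{\alpha_k}(v_k')|\,dv'\le C\tau^{16}(\tau\beta)^{19}\le C\beta^5. \tag{10}$$

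*Independent signs.* Let $\mathbb P^0,\mathbb E^0$ refer to independent uniform signs. Put $b_0=N^{-1/2}$ and $U_0=b_0\sum_i\epsilon_i$. Balanced signs have law $\mathbb P^0(\cdot\mid U_0=0)$, and $\mathbb P^0(U_0=0)\ge cb_0$. Apply (F2) to the law of $(U_0,W_J)$ weighted by $YR(W)$, with the box $[0,b_0]\times Q$. The left side of (8) is then at most $C\operatorname{vol}(Q)\int_{\mathcal V}|f|$, where
$$f(v)=\mathbb E^0\big[YR(W)e^{\mathrm iv_0U_0+\mathrm iv_J^\top W_J}\big],\qquad\mathcal V=\{v:|v_j|\le c/b_j,\ j\in J\cup\{0\}\}.$$
By (9), $f(v)=\sum_\alpha c_\alpha p^{|H|}\int\Phi(v,v')\prod_k\gamma_{\alpha_k}(v_k')\,dv'$, where $z=(\tau+\mathrm iv'_k)_{k\in H}$ and
$$\Phi(v,v')=\mathbb E^0\big[Y\exp\{\mathrm iv_0U_0+\mathrm iv_J^\top W_J+z^\top W_H-|H|\tau^2/2\}\big].$$

*Fourier decay.* For real $a,b$,
$$|\cosh(a+\mathrm ib)|^2=\cosh^2a-\sin^2b\le\exp\{a^2-(\sin^2b)/8\}.$$
For $|a|\le1$, this follows from $\cosh^2a\le\min(8,e^{a^2})$. For $|a|>1$, it follows from $\cosh^2a\le e^{a^2-1/8}$. Put $\vartheta_i=v_0b_0+\sqrt{1-s}\,(v_J^\top h_{iJ}+v'^\top h_{iH})$. Using (2) and integrating out $Z$ gives
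$$|\Phi(v,v')|\le C\exp\Big\{-\frac1{16}\sum_i\sin^2\vartheta_i-\frac s2(|v_J|^2+|v'|^2)\Big\}.$$
We have $\sin^2x\ge x^2-|x|^3$ and $\sum_i\vartheta_i^2=v_0^2+(1-s)(|v_J|^2+|v'|^2)$. At most 21 coordinates are involved, so for small $c$, $\sum_i|\vartheta_i|^3\le\frac12\sum_i\vartheta_i^2$ on $\mathcal V\times\mathcal V'$. Hence
$$|\Phi(v,v')|\le Ce^{-c|v|^2-c|v'|^2}\quad\text{on }\mathcal V\times\mathcal V'. \tag{11}$$
For arbitrary $v'$, Jensen's inequality gives $|\Phi|\le CN^{-1}\sum_ie^{-N\sin^2\vartheta_i/16}$. The integral of this bound over $|v_0|\le c\sqrt N$ is at most $C$. Thus $\int_{\mathcal V}|\Phi|\,dv\le C\beta^{-4}$.

With (10), these estimates show that $|f(v)|\le Ce^{-c|v|^2}+f_1(v)$, where $f_1\ge0$ and $\int_{\mathcal V}f_1\le C\beta$. Also $|f|\le f(0)$, because $YR\ge0$. Therefore
$$\int_{\mathcal V}|f|\le C\sqrt{f(0)}+C\beta. \tag{12}$$

*Bound on $f(0)$.* Put $a_i=\sqrt{1-s}\,u^\top h_{iJ}$ and $z_i^*=\sqrt{1-s}\,z^\top h_{iH}$. Then
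$$\Phi(0,v')=(\mathbb E^0Y)\,e^{sz^\top z/2-|H|\tau^2/2}\prod_i\frac{\cosh(a_i+z_i^*)}{\cosh a_i}.$$
For real $a$ and complex $|w|\le1$, Taylor's formula gives
$$\log\cosh(a+w)-\log\cosh a=aw+w^2/2+O(a^2|w|+|w|^3).$$
By (2), $\sum_ia_iz_i^*=0$ and $\sum_i(z_i^*)^2=(1-s)z^\top z$. Put $\eta=\tau^3\beta^{1/3}b_J^{2/3}\ge\tau^3\beta$. Hölder's inequality gives
$$\sum_i\big(a_i^2|z_i^*|+|z_i^*|^3\big)\le C\eta(1+|v'|)^3.$$
Use the expansion when this bound is at most one, and (11) otherwise. On $\mathcal V'$ we get
$$\big|\Phi(0,v')-(\mathbb E^0Y)e^{z^\top z/2-|H|\tau^2/2}\big|\le C\eta(1+|v'|)^3e^{-c|v'|^2}.$$
Off $\mathcal V'$, both terms are bounded. So (9) and (10) give
$$f(0)\le(\mathbb E^0Y)\,\mathbb ER(Z)+C\eta\le C(\Lambda^{-8}+\eta).$$
By (7), $\sqrt\eta=(\tau^3\beta)^{1/6}\tau b_J^{1/3}\le C\Lambda^{-4}\tau b_J^{1/3}$ and $\beta\le C\Lambda^{-4}$. Now (12) proves (8). □

*Proof of Lemma B.4. Smoothing.* Let $\mathcal J=\{j:\tau^3b_j\le1/64\}$, which contains $\mathcal K$. For $j\in\mathcal J$, choose a smooth $g_j$ with
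$$\mathbb 1\{|x|\le t\}\le g_j(x)\le\mathbb 1\{|x|\le t+b_j\},\qquad|g_j^{(r)}|\le Cb_j^{-r}\quad(r\le4).$$
Put $F(x)=\prod_{j\in\mathcal J}g_j(x_j)$. Then
$$0\le F(W)-\mathbb 1\{\|W\|_\infty\le t\}\le\sum_{j\in\mathcal J}\mathbb 1\{t<|W_j|\le t+b_j\}\mathbb 1_{\mathcal A_{\{j\}}}+\sum_{j\notin\mathcal J}\mathbb 1\{|W_j|>t\}\mathbb 1_{\mathcal A_{\{j\}}}.$$
By Lemma B.5, a term with $j\in\mathcal J$ has mean at most $C\Lambda^{-4}p\tau b_j$. For $j\notin\mathcal J$, cover $\{|x|>t\}$ by intervals of length $b_j+1/\tau$. The resulting geometric series is at most
$$C\Lambda^{-4}p(1+\tau b_j^{1/3})(1+\tau b_j)\le C\Lambda^{-4}p\tau^3b_j.$$
By (7), the total is at most $C\delta$. Taking $s=0$ and $s=1$, it remains to prove $|\mathbb EF(U)-\mathbb EF(Z)|\le C\delta$.

*Derivatives.* Let $F_s(x)=\mathbb EF(\sqrt{1-s}\,x+\sqrt sZ)$ and $\kappa_s=\tau+1/\max(\sqrt s,\beta)$. Let $\alpha$ be a multi-index of order 2 or 4 with support $J\subset\mathcal J$. For deterministic $y$ with $|y_j|\le1/\tau$ on $\mathcal J$,
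$$\mathbb E|\partial^\alpha F_s(U+y)|\le C(1-s)\Lambda^{-4}(\tau p)^{|J|}\kappa_s^{|\alpha|-|J|}. \tag{13}$$
Indeed, the undifferentiated factors vanish outside $\mathcal A_J$. Each differentiated factor confines $W_j$ to two intervals of length $b_j$, at distance at least $t-1/\tau$ from zero. If $\sqrt s\le\beta$, use $|g_j^{(r)}|\le Cb_j^{-1}\beta^{1-r}$ and Lemma B.5 with $\nu_j=0$. If $\sqrt s>\beta$, first integrate by parts $\alpha_j-1$ times in $Z_j$. This leaves $g_j'$ times a weight bounded by $C\{(1+|Z_j|)/\sqrt s\}^{\alpha_j-1}$, and Lemma B.5 applies with $\nu_j=\alpha_j-1$.

*Exchangeable pairs.* Swapping labels $i$ and $l$ changes $U$ by $\Xi=-(\epsilon_i-\epsilon_l)(h_i-h_l)$. By (2) and $\sum_i\epsilon_i=0$,
$$\sum_{i,l}\Xi=-2NU,\qquad\sum_{i,l}\Xi\Xi^\top=4NI_m+4UU^\top.$$
Put $\Psi(r)=\mathbb EF_s(U+r\Xi)$ and $\Gamma_{il}(s)=\Psi'(0)+\Psi''(0)/2$. Since $2(1-s)\partial_sF_s=\Delta F_s-x^\top\nabla F_s$,
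$$\mathbb EF(Z)-\mathbb EF(U)=\int_0^1\Big\{\frac1{2N}\sum_{i,l}\Gamma_{il}(s)-\frac1N\mathbb E\,U^\top\nabla^2F_s(U)U\Big\}\frac{ds}{2(1-s)}. \tag{14}$$

The swap preserves the law of $\epsilon$ and sends $(U,\Xi)$ to $(U+\Xi,-\Xi)$. So $\Psi$ and each $\Psi_{jk}(r)=\mathbb E[\Xi_j\Xi_k\partial_{jk}F_s(U+r\Xi)]$ are symmetric about $r=1/2$. In particular, $\Psi'(0)=-\frac12\int_0^1\Psi''$ and $\Psi_{jk}'(1/2)=0$. Therefore
$$\Gamma_{il}=\frac12\sum_{j,k}\int_0^1\{\Psi_{jk}(0)-\Psi_{jk}(r)\}\,dr,\qquad|\Gamma_{il}|\le\sum_{j,k}\min\Big\{\sup_{[0,1]}|\Psi_{jk}|,\ \sup_{[0,1]}|\Psi_{jk}''|\Big\}.$$

Let $x_j=2|h_{ij}-h_{lj}|$, which is at most $1/\tau$ on $\mathcal J$. Let $\mu_r=m^{-1}\sum_{j\in\mathcal J}x_j^r$. The vector $\Xi$ takes only the values $0,\pm2(h_i-h_l)$, so (13) applies to the shifts $r\Xi$. Keep the minimum only for the pure fourth derivatives. The mixed derivatives produce $\mu_1\mu_3$, $\mu_2^2$, $\mu_2\mu_1^2$ and $\mu_1^4$, each at most $\mu_1\mu_3$ by Hölder's inequality. Thus
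$$\frac{|\Gamma_{il}(s)|}{1-s}\le\frac{C\lambda}\Lambda\Big\{\frac\tau m\sum_{j\in\mathcal J}\min(x_j^2\kappa_s,x_j^4\kappa_s^3)+\tau^2\kappa_s^2\mu_1\mu_3\Big\}.$$
Splitting at $s=x_j^2$ gives $\int_0^1\min(x_j^2\kappa_s,x_j^4\kappa_s^3)\,ds\le C\tau^2x_j^3$. Since $\mu_1\le C\beta^{1/3}$,
$$\mu_1\int_0^1\kappa_s^2\,ds\le C\beta^{1/3}\{\tau^2+\log(e/\beta)\}\le C\tau.$$
Finally, $N^{-1}\sum_{i,l}\mu_3\le C\beta$. So the first term of (14) contributes at most $C\tau^3\beta\lambda/\Lambda\le C\delta$.

For the second term, (13) gives $\sum_{j,k}\mathbb E|\partial_{jk}F_s(U)|\le C(1-s)\tau\kappa_s\lambda/\Lambda$. By (5), $\|U\|_\infty^2\le C\log N$ outside an event of probability at most $N^{-4}$. On that exceptional event, use $\|U\|_\infty^2\le N$ and $\sum_{j,k}|\partial_{jk}F_s|\le C(1-s)N^3$. The contribution is at most
$$C\tau^2\frac\lambda\Lambda\,\frac{\log N}N+\frac CN\le C\delta.\qquad□$$

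## C PROOF OF THEOREM 2

*Proof of (a).* Put $a_1=\min(1,K\ell^{3/2}/\sqrt N)$, $a_2=\min(1,m\ell/N)$ and $\varrho=\ell^{3/2}/\sqrt N$. We prove
$$\mathcal E\ge ca_2-C\varrho,\qquad\mathcal E\ge ca_1-Ca_2-C\varrho, \tag{15}$$
with constants independent of $K_0$. Together they give $\mathcal E\ge c(a_1+a_2)-C\varrho$. Since $N\ge K_0^2/c_0$ and $\varrho/a_1=\max(1/K,\varrho)$, a large $K_0$ absorbs the last term. Theorem 1 supplies the upper bound.

*Gaussian witnesses.* Let $\zeta_1\sim\mathcal N(0,I_m)$ and $m\le N-2$. Then $S\sim\mathcal N(0,I_m)$ is independent of the Wishart matrix $N\hat\Sigma$, which has $N-2$ degrees of freedom. So $V$ is spherically symmetric, and Hotelling's formula gives $|V|^2\overset d=N\chi_m^2/\chi^2_{N-m-1}$. This proves (3).

If $m\le C\sqrt{N\log N}$, then $a_2\le C\varrho$ and there is nothing to prove. Otherwise $\chi^2_{N-m-1}\le N-m/2$ with probability at least $1-1/N$. Let $t\asymp\sqrt\ell$ be the median of $G$, so that $p=\mathbb P(|Z_1|>t)\asymp1/m$. For $0\le x\le t$, $\mathbb P(|Z_1|>t-x)\ge p(1+tx)$. Hence
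$$\mathbb P(T_n\le t)\le\mathbb P\Big(G\le t-\frac{tm}{4N}\Big)+\frac1N\le\frac12e^{-cm\ell/N}+\frac1N.$$
This proves the first bound in (15) for every $m\le N-2$.

*Witnesses with rare large values.* If $a_2=1$ or $m>N^{0.7}$, then $K^2\le N/m$ gives $a_1\le Ca_2$, and the second bound is trivial. Assume neither holds. Below, $o(1)$ is uniform as $N\to\infty$, and is therefore small for large $K_0$.

Redefine $t\asymp\sqrt\ell$ by $mp=\lambda_0$, where $\lambda_0$ is a small absolute constant. Put $\gamma=c_1a_1$ with $c_1$ small. Let
$$X_j=g_j+(\sqrt N/t)\,\xi_j\in\mathbb R^N,\qquad j=1,\dots,m.$$
All entries of the $g_j$ and $\xi_j$ are independent. Those of $g_j$ are standard normal. Those of $\xi_j$ equal $\pm1$ with probability $\gamma/(2N)$ each, and are zero otherwise. For $r>0$, set $\zeta_{ij}=r^j(X_j)_i$. By Rosenthal's inequality, the standardized directional third moments are at most $C(1+\gamma\sqrt N/t^3)\le K$.

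Write the centered matrix with columns $X_j$ as $QR$, its QR factorization, and let $D=\operatorname{diag}(r^j)$. The matrix with rows $h_i^\top$ equals $QO_r$, where $O_r$ is orthogonal and $O_r^\top RD$ is symmetric positive definite. Thus $(O_r^\top R)_{jk}=r^{j-k}(O_r^\top R)_{kj}$, which tends to zero for $j>k$ as $r\to0$. Every limit of $O_r^\top$ is then orthogonal and upper triangular with nonnegative diagonal, so it is $I_m$. Consequently
$$U_j\to\tilde U_j=\frac{\epsilon^\top P_jX_j}{|P_jX_j|},$$
where $P_j=I-\Pi_j$ and $\Pi_j$ projects onto the span of $\mathbf 1,X_1,\dots,X_{j-1}$. By (6),
$$\mathcal E\ge d(\|\tilde U\|_\infty)-Ca_2-C\varrho. \tag{16}$$

Let $\mathcal H_j$ be the event that $(\Pi_j\epsilon)_i^2\le C(\Pi_j)_{ii}\log N$ for all $i$. By (5), $\mathbb P(\bigcap_j\mathcal H_j)\ge1-1/N$. Condition on $\epsilon,X_1,\dots,X_{j-1}$, assume $\mathcal H_j$, and put $z=P_j\epsilon$. Then $N(1-o(1))\le|z|^2\le N$ and $\|z\|_\infty\le C\sqrt{\log N}$.

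Call $i$ *good* if $(\Pi_j)_{ii}\le N^{-0.1}$. At good indices, $|z_i|=1+o(1)$ and $(P_j)_{ii}=1-o(1)$. At most $N^{0.8}$ indices are bad, so
$$N^{-1}\sum_{i\text{ bad}}e^{2|z_i|}=o(1),\qquad N^{-1}\sum_ie^{2|z_i|}\le C. \tag{17}$$
We now bound the probability of $|\tilde U_j|>t$ given $\xi_j$. We use $\mathbb P(|Z_1|>t-x)\le pe^{(t+1)x}$ for $x\ge0$.

If $\xi_j=0$, then $\tilde U_j/|z|$ is a coordinate of a uniform unit vector in dimension $k=N-j$. Its density is at most $\sqrt{k/(2\pi)}\,e^{-(k-3)x^2/2}$. So the probability is at most $p(1+Ca_2)$.

If $\xi_j\ne0$, Gaussian and chi-square tail bounds give
$$|P_jX_j|^2\ge(1-N^{-1/4})N(1+|P_j\xi_j|^2/t^2)$$
outside an event of probability at most $N^{-2}$. Up to this error, the probability is at most
$$\mathbb P\Big(\Big|Z_1+\frac{\sqrt N\,z^\top\xi_j}{t|z|}\Big|^2>(1-N^{-1/4})(t^2+|P_j\xi_j|^2)\Big)\le2p\,e^{2|z^\top\xi_j|}. \tag{18}$$
If $\xi_j$ has exactly one nonzero entry, at a good index, more is true. By Mills' ratio, the left side of (18) divided by $p$ tends to $e^{-1/2}\cosh1<0.94$ as $t,N\to\infty$. It is thus at most $0.95$ for small $\lambda_0$ and large $K_0$.

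The probability of exactly one nonzero entry lies in $[\gamma/2,\gamma]$. By (17) and (18), a single entry at a bad index contributes $o(\gamma p)$. Two or more entries contribute at most $2p\sum_{k\ge2}(C\gamma)^k/k!\le Cp\gamma^2$. The exceptional event contributes at most $\gamma N^{-2}=o(\gamma p)$. Averaging over $\xi_j$, the conditional probability of $|\tilde U_j|>t$ on $\mathcal H_j$ is at most
$$p'=p(1-\gamma/100+Ca_2).$$
If $p'>p$, then $a_1\le Ca_2$ and we are done. Otherwise, successive conditioning gives
$$\mathbb P(\|\tilde U\|_\infty\le t)\ge(1-p')^m-1/N\ge\mathbb P(G\le t)+c\gamma-Ca_2-1/N.$$
With (16), this proves (15). □

*Proof of (b).* Let $\zeta_1=KZ/2$ with probability $4/K^2$, and $\zeta_1=0$ otherwise. This law satisfies Assumption 1. The number $k$ of nonzero observations has mean $4N/K^2$. So $\mathcal A=\{k\le\min(m,N/4)\}$ has probability at least $1-4/C_0-16/K_0^2$.

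On $\mathcal A$, the nonzero observations almost surely form a matrix $X$ of full column rank. Let $\epsilon'$ be their labels, and let $\mathbf 1_x,\mathbf 1_y\in\mathbb R^k$ be their group indicators. Then $S=N^{-1/2}X\epsilon'$ and $N\hat\Sigma=XMX^\top$, where
$$M=I_k-\tfrac2N(\mathbf 1_x\mathbf 1_x^\top+\mathbf 1_y\mathbf 1_y^\top)\succeq I_k/2.$$
Hence $|V|^2=\epsilon'^\top M^{-1}\epsilon'\le2k$. Given $k$, $V$ is spherically symmetric, so
$$\mathbb ET_n^2\mathbb 1_{\mathcal A}\le C\ell\,\mathbb Ek/m\le C\ell/C_0.$$
For large $C_0$ and $K_0$, $T_n$ is therefore below the median of $G$ with probability at least $3/4$. □

*Proof of (c).* The condition is equivalent to $m\ell=o(N)$, and Theorem 1 gives sufficiency. Necessity follows from the Gaussian bound in (15) when $m\le N-2$. For larger $m$ it follows from (b), once $K_0^2\ge2C_0$. □

## D PROOF OF THEOREM 3

Write $S=\sum_iw_i\zeta_i$. Here $w_i=\sqrt{\bar n_y/(N\bar n_x)}$ in the first group and $w_i=-\sqrt{\bar n_x/(N\bar n_y)}$ in the second. Then $\sum_iw_i^2=1$, $w_i^2\asymp1/N$ and
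$$\hat\Sigma=\sum_iw_i^2\zeta_i\zeta_i^\top-\frac{\bar n_y}N\bar\zeta_x\bar\zeta_x^\top-\frac{\bar n_x}N\bar\zeta_y\bar\zeta_y^\top. \tag{19}$$
Constants in this section may depend on $a$ or $\rho$.

*Proof of (a).* Put $\varepsilon=\sqrt{L/N}$, $\eta=m\varepsilon$ and $W=\Sigma^{-1/2}S$. We may assume that $\eta$ is small. For $A_0,A_1\succ0$ and $E=A_0^{-1/2}A_1A_0^{-1/2}-I$,
$$\|A_1^{-1/2}A_0^{1/2}-I\|_{\rm F}\le\|A_1^{-1/2}A_0^{1/2}\|_{\rm op}\|E\|_{\rm F}. \tag{20}$$
The argument is that of Anonymous (2027, Lemma E.1). The matrix $H$ on the left solves $A_1^{1/2}H+HA_0^{1/2}=-A_1^{-1/2}A_0^{1/2}EA_0^{1/2}$. In the eigenbases of $A_1$ and $A_0$, its entries are therefore those of $-A_1^{-1/2}A_0^{1/2}E$ times factors in $(0,1)$.

*Regularized whitening.* Let
$$A=\sum_iw_i^2\zeta_i\zeta_i^\top+\varepsilon\Sigma,\qquad\Delta=A^{-1/2}S-W,\qquad\Theta=\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}\|_{\rm op}.$$
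A subscript $(i)$ means that $\zeta_i$ is replaced by zero. Always $\Theta\le\Theta_{(i)}\le1/\varepsilon$. By Lemma B.1 with $K=\sqrt L$, $\Theta_{(i)}\le C$ outside an event of probability at most $e^{-c/\varepsilon^2}$. So every fixed moment of $\Theta_{(i)}$ is bounded.

Put $y_i=w_iA_{(i)}^{-1/2}\zeta_i$ and $H_i=A_{(i)}^{-1/2}\Sigma^{1/2}-I$. Then
$$\Delta-\Delta_{(i)}=(A^{-1/2}-A_{(i)}^{-1/2})S_{(i)}+(w_iA^{-1/2}\zeta_i-y_i)+w_iH_iq_i.$$
Given the other observations, $\|v^\top y_i\|_{L^4}\le C(\Theta_{(i)}/N)^{1/2}L^{1/4}|v|$. We bound the second moments of the three terms.

- By Lemmas B.2 and B.3 and Cauchy–Schwarz, the first is at most $CmLN^{-2}\,\mathbb E[\Theta_{(i)}^3|W_{(i)}|^2]\le C\eta^2/N$. Here Rosenthal's inequality gives $\mathbb E|W_{(i)}|^4\le Cm^2$.
- By Lemma B.3, the second is at most $\mathbb E|y_i|^4\le C\eta^2/N$.
- The third equals $w_i^2\mathbb E\|H_i\|_{\rm F}^2\le C\eta^2/N$. On $\{\Theta_{(i)}\le C\}$, use (20) and $\mathbb E\|\Sigma^{-1/2}A_{(i)}\Sigma^{-1/2}-I\|_{\rm F}^2\le C\eta^2$. Elsewhere use $\|H_i\|_{\rm F}^2\le4m/\varepsilon$.

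Since $\mathbb Ey_i=0$, we have $\mathbb E\Delta=\sum_i\mathbb E(w_iA^{-1/2}\zeta_i-y_i)$. For unit $v$, Lemma B.3, Hölder's inequality and Lemma B.2 with $p=3$ give
$$|v^\top\mathbb E\Delta|\le\sum_i\mathbb E\big[|y_i|^2M_{A_{(i)}}(v,y_i)\big]\le C\eta.$$
The Efron–Stein inequality now yields $\mathbb E|\Delta|\le C\eta$.

With probability at least $1-C\eta$, both $\Theta\le C$ and $|\bar q_x|^2+|\bar q_y|^2\le\varepsilon\sqrt m$, the latter by Markov's inequality. On this event, (19) gives $\|A^{-1/2}\hat\Sigma A^{-1/2}-I\|_{\rm F}\le C\varepsilon\sqrt m\le1/2$. By (20),
$$|T_n-\|W\|_\infty|\le D:=|\Delta|+C\varepsilon\sqrt m\,|W|.$$
The preceding bounds give $\mathbb ED\le C\eta$ and $\mathbb E(D-D_{(i)})^2\le C\eta^2/N$. By (F3), $d(\|W\|_\infty)\le C\eta$. It remains to show $\mathbb P(X\le D)\le C\sqrt\ell\,\eta$ for $X=|\|W\|_\infty-t|$, uniformly in $t$.

*Randomized concentration.* Let $k_r=\lfloor2^{-r}N\rfloor$ for $r\ge0$, stopping at the first zero. Put $\mathcal F_r=\sigma(\zeta_i:i>k_r)$ and $D_r=\mathbb E(D\mid\mathcal F_r)-\mathbb E(D\mid\mathcal F_{r-1})$. Then $D=\mathbb ED+\sum_{r\ge1}D_r$. The conditional Efron–Stein inequality gives $\mathbb ED_r^2\le C2^{-r}\eta^2$.

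Apply (F1) and (F3) to the standardized version of $\sum_{i\le k_r}w_iq_i$. For $\mathcal F_r$-measurable $x\ge0$,
$$\mathbb P(X\le x\mid\mathcal F_r)\le C2^{r/2}(\sqrt\ell\,x+\eta).$$
When $k_r=0$ this holds because $2^{r/2}\eta\ge1$.

If $2\mathbb ED+\eta<X\le D$, then $X\le2\sum_r|D_r|$. Hence $\eta<X\le x_r:=4r^2|D_r|$ for some $r$. Therefore
$$\mathbb P(X\le D)\le C\sqrt\ell\,\eta+C\sqrt\ell\sum_{r\ge1}2^{r/2}\,\frac{\mathbb Ex_r^2}{\eta}\le C\sqrt\ell\,\eta\Big(1+\sum_{r\ge1}r^42^{-r/2}\Big)\le C\sqrt\ell\,\eta.\qquad□$$

*Proof of (b).* Let $\xi$ be a uniform sign independent of $Z$, and take
$$\zeta_1=\big(\sqrt{1+\xi}\,Z_1,\dots,\sqrt{1+\xi}\,Z_{m-1},\ \xi\big)^\top.$$
This law is centered, isotropic and uniformly sub-Gaussian. Hence $E=\hat\Sigma-I$ satisfies $\|E\|_{\rm op}=O_P(\sqrt{m/N})=o_P(1)$ (Vershynin, 2010, Theorem 5.39).

Given the signs, the pairs $(E_{km},S_k)$, $k<m$, are i.i.d. centered Gaussian, with variances $O(1/N)$ and $O(1)$. Let $\bar\xi_{[i]}$ be the mean sign in the group of $i$. The covariance of each pair is
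$$\sum_iw_i^3(1+\xi_i)(\xi_i-\bar\xi_{[i]})=\frac{\theta+o_P(1)}{\sqrt N},\qquad\theta=\frac{1-2\rho}{\sqrt{\rho(1-\rho)}}\ne0.$$
Also $E_{mm}=O_P(1/N)$. It follows that $|Ee_m|=O_P(\sqrt{m/N})$, $|S|=O_P(\sqrt m)$ and $e_m^\top ES=(\theta+o_P(1))m/\sqrt N$.

With probability tending to one, $(I+E)^{-1/2}=I-E/2+ER$ with $\|R\|_{\rm op}\le C\|E\|_{\rm op}$. Thus
$$V_m=S_m-\frac{\theta m}{2\sqrt N}+o_P\Big(\frac m{\sqrt N}\Big).$$
Since $S_m=O_P(1)$ and $q_{1-\alpha}=O(\sqrt{\log N})=o(m/\sqrt N)$, the test rejects with probability tending to one. □
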